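# A One-Identity Proof of the Fang–Li Bound for Hyperplane-Based Vector Quantization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the estimation of a vector parameter by sensors that each send one hyperplane-quantized bit of a Gaussian observation. For optimally placed thresholds and noise covariances proportional to a common positive definite matrix, Fang and Li bounded the trace of the Cramér–Rao bound (CRB) matrix from below. They showed that an eigenvector strategy attains the bound when the sensors can be split into groups of prescribed weights. We prove this theorem by expanding one square. The resulting identity writes the gap to the bound as a sum of nonnegative terms, one per sensor. No majorization, Lagrange multiplier, rational approximation, or square root of the information matrix is needed. The near-optimality factors of Fang and Li, for strategies with no empty group, follow from one scalar formula.**

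***Index Terms*—Cramér–Rao bound, distributed estimation, one-bit quantization, sum of squares.**

## I. INTRODUCTION

A node in a wireless sensor network can often afford to report only one bit. When the unknown parameter is a scalar, the design question is where to put a threshold, see, e.g., [2]. When it is a vector, each sensor must also choose the direction along which to threshold its observation.

Fang and Li [1] chose these directions, called compression vectors, to minimize the trace of the CRB matrix. Their main result [1, Theorem 4] covers noise covariances that differ only by scale factors, and their Theorems 1–3 treat special cases of that model. They later studied unquantized compression under the same noise models [3].

The proof in [1] has three stages. First, a majorization argument replaces the information matrix by its diagonal (Appendix H). Second, the diagonal problem is solved through its Karush–Kuhn–Tucker conditions (Appendices E and G). Third, unequal noise levels are reduced to equal ones by approximating each sensor by many identical sensors (Appendix F).

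Related matrix problems have been solved in other fields. Gill and Massar [4] obtained a bound of the same form in quantum state estimation, using a Lagrange multiplier. Yamagata [5, Lemma 7] gives a short proof of the underlying inequality by applying the Cauchy–Schwarz inequality to square roots of a normalized information matrix. In experimental design, minimizing the trace of an inverse is known as A-optimality [6]. Completing a square is a standard device there. Zhang [7, Lemma 2.1], for example, uses it in the form

$$\operatorname{tr}(\mathbf G^{-1})\ge 2\operatorname{tr}(\mathbf Y)-\operatorname{tr}(\mathbf Y\mathbf G\mathbf Y)$$

for positive definite $\mathbf G$ and symmetric $\mathbf Y$.

This paper uses the same device and claims no novelty for it. Our contribution is to show that a single completed square replaces all three stages of [1]. The square is centered at the error matrix of the ideal eigenvector strategy. With this choice, the design-dependent denominators of the objective function cancel, and the noise levels enter only through one sum. The lower bound and its equality condition are then read off together.

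Throughout, $[\cdot]^T$ is the transpose, $\operatorname{tr}(\cdot)$ the trace, $\|\cdot\|$ the Euclidean norm, and $\mathbf I$ the identity matrix. All vectors and matrices are real.

Section II formulates the problem, and Section III states the results. Section IV compares the proof with earlier arguments and examines the equality condition. Section V concludes. The proofs, in Appendices A and B, use no cited result.

## II. PROBLEM FORMULATION

Sensor $n\in\{1,\dots,N\}$ observes $\mathbf x_n=\boldsymbol\theta+\mathbf w_n$, where $\boldsymbol\theta\in\mathbb R^p$ is unknown. The noise vectors $\mathbf w_n$ are independent, zero-mean and Gaussian, with covariances

$$\mathbf R_n=\sigma_n^2\mathbf R,\qquad \mathbf R=\sum_{i=1}^p d_i\mathbf u_i\mathbf u_i^T. \tag{1}$$

Here $\sigma_n>0$, $d_i>0$, and $\{\mathbf u_i\}$ is any orthonormal eigenbasis of $\mathbf R$. The sensor reports whether $\mathbf c_n^T\mathbf x_n$ exceeds a threshold $\tau_n$, where $\mathbf c_n\ne\mathbf 0$ is its compression vector.

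The design problem of [1] is posed at the optimal thresholds $\tau_n=\mathbf c_n^T\boldsymbol\theta$. There the Fisher information matrix of the $N$ bits is $(2/\pi)\mathbf J$ [1, Sections III and IV], with

$$\mathbf J\triangleq\sum_{n=1}^N\frac{\mathbf c_n\mathbf c_n^T}{\sigma_n^2\,\mathbf c_n^T\mathbf R\mathbf c_n}. \tag{2}$$

Minimizing the trace of the CRB matrix therefore amounts to

$$\min_{\{\mathbf c_n\}}\ f,\qquad f\triangleq\operatorname{tr}(\mathbf J^{-1}), \tag{3}$$

with $f=+\infty$ when $\mathbf J$ is singular. This is problem (49) of [1]. The constraint $\|\mathbf c_n\|=1$ imposed there may be dropped, since rescaling $\mathbf c_n$ does not change (2).

## III. COMPRESSION VECTOR DESIGN

Define

$$K\triangleq\sum_{n=1}^N\frac1{\sigma_n^2},\qquad S\triangleq\sum_{i=1}^p\sqrt{d_i},\qquad B\triangleq\frac{S^2}{K}, \tag{4}$$

and

$$\rho_i\triangleq\frac{K\sqrt{d_i}}{S},\qquad \mathbf M\triangleq\frac SK\sum_{i=1}^p\sqrt{d_i}\,\mathbf u_i\mathbf u_i^T. \tag{5}$$

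### A. Optimal Solution

*Eigenvector strategy [1]:* Split the sensors into $p$ groups, and give every sensor in group $i$ the compression vector $\mathbf u_i$. The weight $K_i$ of group $i$ is the sum of $1/\sigma_n^2$ over its members.

Under this strategy, (2) reads $\mathbf J=\sum_i(K_i/d_i)\mathbf u_i\mathbf u_i^T$. If no group is empty, then

$$\mathbf J^{-1}=\sum_{i=1}^p\frac{d_i}{K_i}\mathbf u_i\mathbf u_i^T. \tag{6}$$

The following is [1, Theorem 4], with a necessary and sufficient condition for equality added.

***Theorem 1:*** *Under the noise model (1), every choice of nonzero compression vectors satisfies*

$$f\ \ge\ B=\frac1K\Big(\sum_{i=1}^p\sqrt{d_i}\Big)^2. \tag{7}$$

*Equality holds if and only if $\mathbf J=\mathbf M^{-1}$. In particular, the eigenvector strategy attains the bound when $K_i=\rho_i$ for all $i$.*

*Proof:* See Appendix A. ∎

*Remarks:* The noise levels $\sigma_n$ are arbitrary positive reals, and $N$ need not be large. The bounds of [1, Theorems 1–3] are special cases. Taking $\sigma_n=1$ gives $S^2/N$, taking $\mathbf R=\mathbf I$ gives $p^2/K$, and taking both gives $p^2/N$.

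### B. Near-Optimal Solutions

A partition with $K_i=\rho_i$ need not exist. The next result gives the exact loss of the eigenvector strategy and recovers the three factors of [1].

***Theorem 2:*** *Under the noise model (1), an eigenvector strategy with no empty group satisfies*

$$\frac fB=\frac1K\sum_{i=1}^p\frac{\rho_i^2}{K_i}=1+\frac1K\sum_{i=1}^p\frac{(K_i-\rho_i)^2}{K_i}. \tag{8}$$

*In particular, the following hold for such a strategy.*

1. *If $\mathbf R=\mathbf I$, then $f/B\le K/(p\min_iK_i)$.*
2. *If $\mathbf R=\mathbf I$, all $\sigma_n$ are equal, $N\ge p$, and each group has at least $\lfloor N/p\rfloor$ sensors, then $f/B\le (N/p)/\lfloor N/p\rfloor$.*
3. *If all $\sigma_n=1$ and the size of each group $i$ is $\rho_i$ rounded up or down, then*

$$\frac fB\le1+\frac pN\le 1+\frac1{\min_i\rho_i}. \tag{9}$$

*Proof:* See Appendix B. ∎

*Remarks:* Parts 1 and 2 give the factors of [1, Theorems 2 and 1], respectively. The last expression in (9) is the factor derived for [1, Theorem 3] in Appendix E of that paper. An empty group makes $\mathbf J$ singular, so the hypothesis that none is empty cannot be dropped. It is implicit in [1, eq. (46)], and in part 3 it is automatic when $\min_i\rho_i\ge1$.

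Formula (8) is familiar from stratified sampling, where it measures the cost of departing from the optimum allocation [8, Ch. 5A].

## IV. DISCUSSIONS

### A. Comparison With Earlier Arguments

Appendix A does the work of the majorization, constrained optimization and sensor replication arguments of [1]. Appendix B replaces the separate near-optimality estimates of [1], which use monotonicity of the trace of the inverse and a Taylor expansion.

The shortest other route we know is to adapt [5, Lemma 7], although we have not seen this done for problem (3). One forms the whitened matrix $\mathbf X=\mathbf R^{1/2}\mathbf J\mathbf R^{1/2}/K$ and checks that $\operatorname{tr}(\mathbf X)=1$ and $\operatorname{tr}(\mathbf R\mathbf X^{-1})=Kf$. One then applies the matrix Cauchy–Schwarz inequality, with its equality case, to $\mathbf X^{1/2}$ and $\mathbf X^{-1/2}\mathbf R^{1/2}$.

Appendix A needs no change of variables and no square root or eigendecomposition of a design-dependent matrix. Its only inequality is $\|\mathbf v\|^2\ge0$. The saving over this second route is more modest than the saving over [1], since the Cauchy–Schwarz inequality is itself proved by completing a square.

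### B. Insight Into the Equality Condition

The condition $\mathbf J=\mathbf M^{-1}$ does not require the compression vectors to be eigenvectors. As a result, *when all $\sigma_n=1$, the bound (7) is attained for every $N\ge p$*, whether or not the $\rho_i$ are integers. This observation is not needed for Theorems 1 and 2.

To prove it, we use a result of Dykema *et al.* [9, Proposition 6]: a real positive semidefinite matrix with integer trace $N$ and rank at most $N$ equals $\sum_{n=1}^N\mathbf e_n\mathbf e_n^T$ for some unit vectors $\mathbf e_n$. Apply this to $\sum_i\rho_i\mathbf u_i\mathbf u_i^T$, which has trace $K=N$ and rank $p$, and put $\mathbf c_n=\mathbf R^{-1/2}\mathbf e_n$. Then $\mathbf c_n^T\mathbf R\mathbf c_n=1$, and

$$\mathbf J=\sum_{i=1}^p\frac{\rho_i}{d_i}\mathbf u_i\mathbf u_i^T=\mathbf M^{-1}.$$

For example, let $N=p=2$ and $\mathbf R=\operatorname{diag}(9,1)$, so that $B=8$. One sensor on each eigenvector gives $f=10$. The vectors $\frac12[1,\ \pm\sqrt3]^T$ give $\mathbf J=\operatorname{diag}(1/6,1/2)$, and hence $f=8$.

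## V. CONCLUSION

For proportional noise covariances and optimal thresholds, the excess of a one-bit hyperplane design over the Fang–Li bound is a sum of squares whenever its information matrix is invertible. This one identity proves the bound and determines when it is attained. The near-optimality factors for eigenvector strategies with no empty group require only a further scalar calculation.

## APPENDIX A
## PROOF OF THEOREM 1

If $\mathbf J$ is singular, then $f=+\infty>B$ and $\mathbf J\neq\mathbf M^{-1}$, so assume that $\mathbf J$ is invertible. The definitions give

$$\operatorname{tr}(\mathbf M)=B,\qquad \mathbf M^2=\frac BK\mathbf R,\qquad \operatorname{tr}(\mathbf R\mathbf J)=\sum_{n=1}^N\frac{\mathbf c_n^T\mathbf R\mathbf c_n}{\sigma_n^2\,\mathbf c_n^T\mathbf R\mathbf c_n}=K. \tag{10}$$

Let $\mathbf E\triangleq\mathbf J^{-1}-\mathbf M$. Then

$$
\begin{aligned}
\sum_{n=1}^N\frac{\|\mathbf E\mathbf c_n\|^2}{\sigma_n^2\,\mathbf c_n^T\mathbf R\mathbf c_n}
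&\overset{(a)}=\operatorname{tr}(\mathbf E\mathbf J\mathbf E)\\
&=\operatorname{tr}(\mathbf J^{-1})-2\operatorname{tr}(\mathbf M)+\operatorname{tr}(\mathbf M^2\mathbf J)\\
&\overset{(b)}=f-2B+B=f-B,
\end{aligned}\tag{11}
$$

where $(a)$ uses (2) and the symmetry of $\mathbf E$, and $(b)$ uses (10).

The left side is nonnegative, which proves (7). The $\mathbf c_n$ span $\mathbb R^p$ because $\mathbf J$ is invertible, so the left side vanishes exactly when $\mathbf E=\mathbf 0$. Finally, setting $K_i=\rho_i$ in (6) gives $\mathbf J^{-1}=\mathbf M$. ∎

## APPENDIX B
## PROOF OF THEOREM 2

By (6), $f=\sum_id_i/K_i$. By (4) and (5), $d_i=(B/K)\rho_i^2$. This gives the first equality in (8). The second follows by summing

$$\frac{\rho_i^2}{K_i}=2\rho_i-K_i+\frac{(K_i-\rho_i)^2}{K_i}$$

over $i$ and using $\sum_i\rho_i=\sum_iK_i=K$.

1. If $\mathbf R=\mathbf I$, then $\rho_i=K/p$. Hence $f/B=(K/p^2)\sum_i1/K_i\le K/(p\min_iK_i)$.
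2. With equal $\sigma_n$, the ratio $K_i/K$ is the fraction of sensors in group $i$, which is at least $\lfloor N/p\rfloor/N$. Now apply part 1.
3. Here $K=N$, each $K_i$ is a positive integer, and $|K_i-\rho_i|<1$. Every term of the last sum in (8) is therefore less than one, so $f/B\le1+p/N$. Since the $\rho_i$ sum to $N$, we also have $\min_i\rho_i\le N/p$, which gives the second inequality in (9). ∎
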